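# When do errors stay local? Optimal recovery guarantees for IHT and CoSaMP in levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity in levels assigns a separate sparsity to each of $r$ blocks of a signal, such as the wavelet scales of an image. Adcock, Brugiapaglia and King-Roskamp proved that the levels versions of iterative hard thresholding and CoSaMP recover such signals stably and robustly. Their weighted $\ell^1$ bound contains a factor $\sqrt{\zeta/\xi}\ge\sqrt r$, whose necessity they left open. We settle this question. Under weaker assumptions on the restricted isometry constant $\delta$, we replace the factor by $1+C\delta\sqrt{\zeta/\xi}$ and improve the $\ell^2$ bound by a factor of up to $\sqrt r$. We prove matching lower bounds for every decoder. We then bound the error in each individual level whenever the interactions between levels decay summably. This removes the dependence of the factor on $r$, and among monotone decay rates summability is also necessary. The dependence on $r$ is present for Gaussian measurements and absent for multilevel Fourier sampling of Haar coefficients.

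## 1. Introduction

Compressed sensing uses the structure of a vector $x\in\mathbb C^N$ to reconstruct it from few measurements $y=Ax+e\in\mathbb C^m$. In the *sparsity in levels* model [2, 5], the coordinates are divided into $r$ blocks and the $k$th block has its own sparsity $s_k$.

Adcock, Brugiapaglia and King-Roskamp [1] analyzed two algorithms for this model, IHTL and CoSaMPL. Their restricted isometry conditions do not deteriorate as $r$ grows, but their error bounds do. This paper determines the correct dependence.

### 1.1 Motivations

In [1], the weighted $\ell^1$ error exceeds the best approximation error by a factor of order $\sqrt{\zeta/\xi}$, which is at least $\sqrt r$ for every choice of weights. Section 5.1 of that paper asks whether this loss is real. The question matters in imaging, where $r$ grows with the resolution.

The bounds of [1] are also global. They allow a poorly compressible fine scale to spoil a distant coarse scale. One would like to know when the error in a level depends mainly on the levels near it.

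### 1.2 Contributions

We keep the algorithms, their parameters and their initialization exactly as in [1].

1. **Optimal global bounds.** Theorem 5.1 reduces the factor to $1+C\delta\sqrt{\zeta/\xi}$. It also replaces the sum of the local approximation errors by their Euclidean norm. Theorem 5.3 gives matching lower bounds for arbitrary decoders, for every distribution of the approximation error among the levels.
2. **Level-by-level bounds.** Theorem 5.2 bounds the error in each level by a summable convolution of the local approximation errors. Its only extra assumption is summable decay of the interactions between levels, and the sum need not be small. Theorem 5.3 shows that no monotone nonsummable rate suffices.
3. **Weaker hypotheses.** The thresholds rise from $1/\sqrt3$ to $1/\sqrt2$ for IHTL and from $0.478$ to $1/\sqrt3$ for CoSaMPL. The IHTL threshold is optimal (Proposition 5.4).
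4. **Random matrices.** We find the exact order of the factor for Gaussian matrices with equal levels. We also verify the decay assumption for multilevel Fourier–Haar sampling.

### 1.3 Previous work

IHT and CoSaMP come from [6, 15], and their structured versions from [4]. The closest results to ours are those of [1], which adapt [13, Chapter 6].

For one level, Zhao and Luo [19] obtained the thresholds $0.618$ for IHT and $0.5102$ for CoSaMP. Shen and Li [16] found the sharp expansion constant of hard thresholding, reproduced here as Lemma 7.2. For exactly sparse signals and one level, their estimate already leads to the value $1/\sqrt2$ when twice the sparsity is retained. Our thresholds rely on their estimate. The main new content is the form of the error bounds.

Lemma 7.1 uses the polytope idea of Cai and Zhang [9]. The Euclidean combination of levels is suggested by the atomic norm of a product model, computed by Traonmilin and Gribonval [18, Lemma 4.2]. Atomic norm bounds for ideal decoders appear in [7].

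Our lower bounds use the null space principle of [10] and rank-one perturbations of the identity, as in [5, 9]. The examples of Bastounis and Hansen [5] address $\ell^1$ minimization, whereas ours apply to all decoders.

Theorem 5.2 is a nonlinear analogue of Wiener's lemma for matrices with off-diagonal decay [17]. Its proof borrows conjugation by weights from Combes and Thomas [11]. The weights are built as in the Rubio de Francia iteration and the Jones factorization [12]. The guarantees for multilevel sampling in [2, 3, 14] are global, and we know of no earlier level-by-level bound of this kind.

### 1.4 Outline

Sections 2–4 describe the models, the algorithms and the guarantees of [1]. Section 5 states the main results and Section 6 applies them to random matrices. The proofs are in Section 7, and Section 8 lists open problems.

### 1.5 Notation

We write $\|\cdot\|_q$ for the $\ell^q$ norm, $\|z\|_{1,w}=\sum_iw_i|z_i|$, and $\|\cdot\|$ for the spectral norm. The coordinate projection onto a set $\Delta$ is $P_\Delta$. Inequalities between real vectors hold entrywise, and $*$ is convolution on $\mathbb Z$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

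The "$p$ largest entries" of a vector are chosen by modulus, with ties broken arbitrarily. If there are fewer than $p$ entries, all are chosen. Throughout,
$$B=I-A^*A .$$

## 2. Preliminaries: Sparse case

Let $\sigma_s(x)_q$ be the $\ell^q$ distance from $x$ to the $s$-sparse vectors. The restricted isometry constant of order $s$ is $\delta_s=\max_{|\Delta|\le s}\|P_\Delta BP_\Delta\|$. If $\delta_{8s}$ is small enough, IHT and CoSaMP run with sparsity $2s$ satisfy
$$\limsup_{n\to\infty}\|x-x^{(n)}\|_1\lesssim\sigma_s(x)_1+\sqrt s\,\|e\|_2 ,$$
and quadratically constrained basis pursuit satisfies an analogous bound [13, Chapter 6]. In the sparse case, the best approximation error is therefore multiplied only by an absolute constant.

## 3. Compressed sensing for sparse in levels vectors

Fix $0=M_0<M_1<\dots<M_r=N$. The *levels* are $I_k=\{M_{k-1}+1,\dots,M_k\}$. Put $P_k=P_{I_k}$ and
$$[z]=(\|P_1z\|_2,\dots,\|P_rz\|_2).$$
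Fix local sparsities $\mathbf s=(s_1,\dots,s_r)$ with $1\le s_k\le|I_k|$, and let $s=\sum_ks_k$. We omit the $M_k$ from the notation.

For an integer $t\ge1$, let $D_{t\mathbf s}$ consist of the sets $\Delta$ with $|\Delta\cap I_k|\le ts_k$ for all $k$. A vector is *$t\mathbf s$-sparse* if its support belongs to $D_{t\mathbf s}$. The distances from $x$ to these vectors are $\sigma_{t\mathbf s}(x)_{1,w}$ and $\sigma_{t\mathbf s}(x)_q$.

**Definition 3.1.** The *restricted isometry constant in levels* and the *interaction constants* of order $t\mathbf s$ are
$$\delta_{t\mathbf s}=\max_{\Delta\in D_{t\mathbf s}}\|P_\Delta BP_\Delta\|,\qquad \theta_{kl}=\max_{\Delta\in D_{t\mathbf s}}\|P_kP_\Delta BP_\Delta P_l\|.$$

For $k\ne l$, the number $\theta_{kl}$ is the usual restricted orthogonality constant between levels $k$ and $l$.

Weights always take a constant value $w^{(k)}>0$ on $I_k$. Following [1], set
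$$\zeta=\sum_k(w^{(k)})^2s_k,\qquad \xi=\min_k(w^{(k)})^2s_k .$$
Then $\zeta/\xi\ge r$. Equality holds for the *balanced weights* $w^{(k)}=\sqrt{s/s_k}$ recommended in [1].

**Definition 3.2.** The *tail profile* $\tau=\tau(x)\in\mathbb R^r$ is given by $\tau_k=\sigma_{s_k}(P_kx)_1/\sqrt{s_k}$.

We have $\sigma_{\mathbf s}(x)_{1,w}=\sum_kw^{(k)}\sqrt{s_k}\,\tau_k$. For every choice of weights,
$$\sigma_{2\mathbf s}(x)_2\le\|\tau\|_2\le\|\tau\|_1\le\frac{\sigma_{\mathbf s}(x)_{1,w}}{\sqrt\xi}.\tag{3.1}$$
The first inequality follows from Lemma 7.1 with $\eta=1$.

## 4. Levels-based algorithm definitions

Let $L_{t\mathbf s}(z)$ index the $ts_k$ largest entries of $z$ in each level, and let $H_{t\mathbf s}(z)=P_{L_{t\mathbf s}(z)}z$. Both algorithms start at $x^{(0)}=0$ and use local sparsities $2\mathbf s$.

**IHTL.**
$$x^{(n+1)}=H_{2\mathbf s}\big(x^{(n)}+A^*(y-Ax^{(n)})\big).$$

**CoSaMPL.**
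$$\begin{aligned}U&=\operatorname{supp}(x^{(n)})\cup L_{4\mathbf s}\big(A^*(y-Ax^{(n)})\big),\\ u&\in\operatorname{argmin}\{\|y-Az\|_2:\operatorname{supp}(z)\subseteq U\},\\ x^{(n+1)}&=H_{2\mathbf s}(u).\end{aligned}$$

The main theorems of [1] assume $\delta_{6\mathbf s}<1/\sqrt3$ for IHTL and $\delta_{8\mathbf s}<0.478\ldots$ for CoSaMPL. With $C$ and $\rho<1$ depending on these constants, they give
$$\begin{aligned}\|x-x^{(n)}\|_{1,w}&\le C\sqrt{\zeta/\xi}\;\sigma_{\mathbf s}(x)_{1,w}+C\sqrt\zeta\,\|e\|_2+2\sqrt\zeta\,\rho^n\|x\|_2,\\ \|x-x^{(n)}\|_2&\le C\,\sigma_{\mathbf s}(x)_{1,w}/\sqrt\xi+C\|e\|_2+\rho^n\|x\|_2.\end{aligned}\tag{4.1}$$

## 5. Main results

To treat the two algorithms together, set
$$(t,\delta_*)=(6,1/\sqrt2)\ \text{ for IHTL},\qquad (t,\delta_*)=(8,1/\sqrt3)\ \text{ for CoSaMPL}.$$
Our basic assumption is
$$\delta_{t\mathbf s}\le\delta,\qquad 0<\delta\le\delta_0<\delta_*.\tag{5.1}$$

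The iterates are $2\mathbf s$-sparse, so their $\ell^q$ error in level $k$ is at least $\sigma_{2s_k}(P_kx)_q$. The *excess error* $d^{(n)}_k$ is the least nonnegative number such that
$$\|P_k(x-x^{(n)})\|_q\le\sigma_{2s_k}(P_kx)_q+s_k^{1/q-1/2}\,d_k^{(n)}\qquad\text{for all }1\le q\le2.\tag{5.2}$$

**Theorem 5.1 (Global guarantee).** *Assume (5.1). There are $C=C(\delta_0)$ and $\rho=\rho(\delta,\delta_0)<1$ such that, for all $x$, $e$ and $n\ge1$,*
$$\|d^{(n)}\|_2\le C\mathcal E_n,\qquad\text{where }\ \mathcal E_n=\delta\|\tau\|_2+\|e\|_2+\rho^n\|x\|_2 .$$
*Consequently, for every choice of weights,*
$$\begin{aligned}\|x-x^{(n)}\|_{1,w}&\le\sigma_{2\mathbf s}(x)_{1,w}+C\sqrt\zeta\,\mathcal E_n,\\ \|x-x^{(n)}\|_2&\le\sigma_{2\mathbf s}(x)_2+C\mathcal E_n .\end{aligned}\tag{5.3}$$

The second theorem says where the error is located. It uses the *noise profile* $\nu=[H_{\mathbf s}(A^*e)]$. Since $\|AP_\Delta\|^2\le1+\delta$ for $\Delta\in D_{\mathbf s}$, we have $\|\nu\|_2\le\sqrt2\|e\|_2$.

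**Theorem 5.2 (Local guarantee).** *Assume (5.1), and suppose that the interaction constants of order $t\mathbf s$ satisfy*
$$\theta_{kl}\le\delta\,\psi(|k-l|)\qquad(k\ne l),\tag{5.4}$$
*where $\psi\ge0$ and $\sum_{i\ge1}\psi(i)<\infty$. There are a summable sequence $\omega:\mathbb Z\to(0,\infty)$, depending only on $\psi$ and $\delta_0$, and $\rho=\rho(\delta,\delta_0)<1$ such that*
$$d_k^{(n)}\le\sum_{l=1}^r\omega(k-l)\big(\delta\tau_l+\nu_l+\rho^n\|P_lx\|_2\big)\tag{5.5}$$
*for all $x$, $e$, $k$ and $n\ge1$. If $\psi$ decays exponentially, so does $\omega$. For the balanced weights,*
$$\|x-x^{(n)}\|_{1,w}\le(1+C\delta)\,\sigma_{\mathbf s}(x)_{1,w}+C\sqrt\zeta\,\big(\|e\|_2+\rho^n\|x\|_2\big),\tag{5.6}$$
*where $C$ depends only on $\psi$ and $\delta_0$.*

In the lower bounds, a *decoder* is any map $\mathcal R:\mathbb C^m\to\mathbb C^N$. It may depend on the matrix, the weights and the tail profile.

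**Theorem 5.3 (Optimality).** *Let $0<\delta<1$ and $|I_k|\ge34s_k/\delta$ for all $k$.*

*(i) Fix weights $w$ and a nonzero $a\in[0,\infty)^r$. There is a matrix $A$ with $\delta_{8\mathbf s}\le\delta$ and $m\lesssim\delta^{-2}\sum_ks_k\log(\mathrm e|I_k|/s_k)$ rows that has the following property. For every decoder, each of the inequalities*
$$\|x-\mathcal R(Ax)\|_{1,w}\ge\sigma_{\mathbf s}(x)_{1,w}+\frac\delta{33}\sqrt\zeta\,\|a\|_2,\qquad \|x-\mathcal R(Ax)\|_2\ge\frac{\sqrt\delta}6\|a\|_2$$
*holds for some $x$ with $\tau(x)=a$.*

*(ii) Let $w$ be the balanced weights and let $\psi\ge0$ be nonincreasing. There is a matrix satisfying $\delta_{8\mathbf s}\le\delta$ and (5.4) at order $8\mathbf s$ such that every decoder admits an $x$ with*
$$\|x-\mathcal R(Ax)\|_{1,w}\ge\Big(1+\frac\delta{66}\sum_{k=1}^r\min\{\psi(k),1/k\}\Big)\sigma_{\mathbf s}(x)_{1,w}>0 .$$
*If $\psi$ is not summable, the factor tends to infinity with $r$.*

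**Proposition 5.4.** *Let $r\ge2$, $|I_1|\ge3s_1$ and $1/\sqrt2<\delta<1$. There are a matrix with $\|B\|=\delta$ and an $\mathbf s$-sparse vector $x$ such that IHTL, given $y=Ax$, does not converge to $x$.*

### 5.1 Discussion

By (3.1), Theorem 5.1 implies
$$\begin{aligned}\|x-x^{(n)}\|_{1,w}&\le\big(1+C\delta\sqrt{\zeta/\xi}\big)\sigma_{\mathbf s}(x)_{1,w}+C\sqrt\zeta\,\big(\|e\|_2+\rho^n\|x\|_2\big),\\ \|x-x^{(n)}\|_2&\le(1+C\delta)\|\tau\|_2+C\big(\|e\|_2+\rho^n\|x\|_2\big).\end{aligned}\tag{5.7}$$
In Theorem 5.3(i), let $a$ be the coordinate vector of a level attaining $\xi$. Then $\sigma_{\mathbf s}(x)_{1,w}=\sqrt\xi$, so every decoder has a factor of at least $1+\frac\delta{33}\sqrt{\zeta/\xi}$. Hence the best factor obtainable from (5.1) is
$$1+\Theta\big(\delta\sqrt{\zeta/\xi}\big),$$
and both algorithms attain it. This answers the question in [1].

It also explains a discrepancy noted there. Weighted basis pursuit has a bounded factor in [1], but under the stronger assumption $\delta\lesssim\sqrt{\xi/\zeta}$. Under the same scaling, IHTL and CoSaMPL have a bounded factor too.

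The dependence on the tail profile is a separate gain. Even with the best weights, (4.1) involves $\|\tau\|_1$, whereas (5.3) involves $\|\tau\|_2$. When the $\tau_k$ are comparable, this saves a factor $\sqrt r$ in both norms. For such signals and balanced weights, the $\ell^1_w$ factor is bounded without any decay assumption.

We have not optimized $C$, including in the term $C\rho^n\|x\|_2$. The rates $\rho$ in Theorem 5.1, given in Sections 7.3 and 7.4, are no larger than those of [1].

## 6. Random measurements

The dependence on $r$ occurs for typical dense matrices. For either algorithm, let $\Lambda(A)$ be the least constant such that
$$\limsup_{n\to\infty}\|x-x^{(n)}\|_1\le\Lambda(A)\,\sigma_{\mathbf s}(x)_1\qquad\text{for all }x\text{, when }e=0 .$$

**Theorem 6.1.** *There is an absolute constant $C_0$ with the following property. Suppose that $|I_k|=N/r$ and $s_k=s/r$ for all $k$, that $r\ge C_0$ and $N/s\ge C_0$, and that $m\ge C_0s\log(\mathrm eN/s)$. If $A$ has independent $\mathcal N(0,1/m)$ entries, then with probability at least $1-3\mathrm e^{-s/16}$,*
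$$\Lambda(A)\asymp1+\sqrt{\frac{r\,s\log(\mathrm eN/s)}m}.$$

A bounded factor therefore costs these algorithms $r$ times as many Gaussian measurements as suffice for basis pursuit, by Section 2 and the inequality $\sigma_s(x)_1\le\sigma_{\mathbf s}(x)_1$.

Multilevel sampling behaves differently. Let $\Psi\in\mathbb C^{N\times N}$ be unitary, with its rows partitioned into bands $J_1,\dots,J_r$. Suppose that for some $K\ge1$ and $\alpha>0$,
$$\|P_{J_j}\Psi P_k\|\le K2^{-\alpha|j-k|},\qquad\max_{i\in J_j,\ i'\in I_k}|\Psi_{ii'}|\le\frac{K2^{-\alpha|j-k|}}{\sqrt{|J_j|}}.\tag{6.1}$$
The discrete Fourier–Haar matrix, with dyadic frequency bands and wavelet scales as levels, satisfies (6.1) with $\alpha=1/2$ and an absolute $K$ [3, Lemma 4.3 and the proof of Lemma 4.2].

Form $A_j$ by drawing $m_j$ rows independently and uniformly from band $J_j$ and multiplying them by $\sqrt{|J_j|/m_j}$. Any band may instead be taken in full, without scaling. Stack the $A_j$ to obtain $A$.

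**Theorem 6.2.** *Assume (6.1). There are $C,\gamma>0$, depending only on $K$ and $\alpha$, with the following property. Let $0<\delta\le1/2$ and $0<\varepsilon<1$, and suppose that each subsampled band satisfies*
$$m_j\ge C\delta^{-2}S_j\Big(\log(\mathrm eN)\log^2(\mathrm es/\delta)+\log(2r/\varepsilon)\Big),\qquad S_j=\max_k2^{-\alpha|j-k|}s_k .$$
*Then, with probability at least $1-\varepsilon$, both algorithms satisfy (5.5) with $\omega(i)=C2^{-\gamma|i|}$, as well as (5.6), simultaneously for all $x$, $e$ and $n\ge1$.*

Since $\sum_jS_j\le C(\alpha)s$, the total number of samples is $\delta^{-2}s$ up to logarithmic factors. The influence of one scale on another decays exponentially with their distance.

## 7. Proofs

### 7.1 Outline

We first prove three lemmas that act within single levels. They lead to Theorem 7.4, which bounds the excess error in any norm obtained by reweighting the levels. Unit weights give Theorem 5.1. Weights adapted to the signal and to one chosen level give Theorem 5.2. The lower bounds and the random matrices are treated last.

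### 7.2 Preliminary lemmas

**Lemma 7.1.** *Let $0<\eta\le1$, and let $S$ index the $s_k+\lfloor\eta s_k\rfloor$ largest entries of $x$ in each level. Then $P_{S^c}x$ is a convex combination of $\mathbf s$-sparse vectors $z$ with $[z]\le\tau/\eta$.*

*Proof.* Fix $k$ and write $\sigma=\sigma_{s_k}(P_kx)_1$ and $v=P_kP_{S^c}x$. We may assume $v\ne0$. With $h=\sigma/(\eta s_k)$,
$$\|v\|_\infty\le\frac\sigma{\lfloor\eta s_k\rfloor+1}\le h,\qquad\|v\|_1\le\sigma\le s_kh .$$
Thus $(|v_i|/h)_{i\in I_k}$ lies in the polytope $\{p\in[0,1]^{I_k}:\sum_ip_i\le s_k\}$. The vertices of this polytope are the zero-one vectors with at most $s_k$ ones. Restoring the phases expresses $v$ as a convex combination of $s_k$-sparse vectors of norm at most $h\sqrt{s_k}=\tau_k/\eta$. Add these representations over the levels, using the products of their coefficients. ∎

**Lemma 7.2 (Shen and Li [16]).** *Let $a$ and $f$ be vectors on a finite index set. Let $T$ index the $p$ largest entries of $a+f$. Suppose that $a$ is supported in $S$, where $|S|\le\lambda p$ and $0<\lambda\le1$. Then*
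$$\|a-P_T(a+f)\|_2\le\phi\,\|P_{S\cup T}f\|_2,\qquad\phi=\frac{\sqrt\lambda+\sqrt{\lambda+4}}2 .$$

*Proof.* The case $S\subseteq T$ is immediate. Otherwise $|T|=p$ and
$$\frac{|S\setminus T|}{|T\setminus S|}=\frac{|S|-|S\cap T|}{p-|S\cap T|}\le\lambda .$$
By the choice of $T$, it follows that $\|P_{S\setminus T}(a+f)\|_2\le\sqrt\lambda\|P_{T\setminus S}f\|_2$. The squared error is therefore at most
$$\big(\|P_{S\setminus T}f\|_2+\sqrt\lambda\|P_Tf\|_2\big)^2+\|P_Tf\|_2^2 .$$
The claim follows because $\phi$ is the spectral norm of $\begin{pmatrix}1&\sqrt\lambda\\0&1\end{pmatrix}$. ∎

**Lemma 7.3.** *Let $R,T\subseteq I_k$ have equal size. Suppose that $|x_i+g_i|\le|x_j+g_j|$ for all $i\in R\setminus T$ and $j\in T\setminus R$. Then, for $q\ge1$,*
$$\|P_{I_k\setminus T}x\|_q\le\|P_{I_k\setminus R}x\|_q+2\|P_{R\cup T}g\|_q .$$

*Proof.* Take a bijection $\pi:I_k\setminus T\to I_k\setminus R$ that fixes every index outside $R\cup T$. For $i\in R\setminus T$ we have $|x_i|\le|x_{\pi(i)}|+|g_i|+|g_{\pi(i)}|$. Apply Minkowski's inequality. ∎

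For $b\in(0,\infty)^r$ and $a\in\mathbb R^r$, put $\|a\|_b=(\sum_kb_k^2a_k^2)^{1/2}$. For $z\in\mathbb C^N$, put $\|z\|_b=\|[z]\|_b$.

**Theorem 7.4.** *Let $0<\delta\le\delta_0<\delta_*$, and suppose that*
$$\|P_\Delta BP_\Delta z\|_b\le\delta\|z\|_b\qquad\text{for all }\Delta\in D_{t\mathbf s},\ z\in\mathbb C^N.\tag{7.1}$$
*Then, for $n\ge1$,*
$$\|d^{(n)}\|_b\le C\big(\delta\|\tau\|_b+\|\nu\|_b+\rho^n\|x\|_b\big).$$
*The constants $C=C(\delta_0)$ and $\rho=\rho(\delta,\delta_0)<1$ do not depend on $b$.*

The proofs for the two algorithms share the following setup. Let $\eta\in(0,1]$, to be chosen in terms of $\delta_0$. Take $S$ from Lemma 7.1 and put $\bar x=P_Sx$. Let $\lambda=(1+\eta)/2$, so that $|S\cap I_k|\le2\lambda s_k$, and let $\phi$ be as in Lemma 7.2. As $\eta\to0$, we have $\lambda\to1/2$ and $\phi\to\sqrt2$. Choose $R=L_{2\mathbf s}(x)$ so that it contains $S$.

Define $g(z)=A^*e-B(x-z)$ and $f(z)=g(z)+P_{S^c}x$. Then
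$$z+A^*(y-Az)=x+g(z)=\bar x+f(z).\tag{7.2}$$
Call a pair $(\Delta,z)$ *admissible* if $\Delta\in D_{(t-1)\mathbf s}$ and $\Delta\cup S\cup\operatorname{supp}(z)\in D_{t\mathbf s}$. For such a pair, $[P_\Delta A^*e]\le\sqrt7\,\nu$. Lemma 7.1, convexity and (7.1) give
$$\|P_{S^c}x\|_b\le\|\tau\|_b/\eta,\qquad\|P_\Delta BP_{S^c}x\|_b\le\delta\|\tau\|_b/\eta .$$
Hence every admissible pair satisfies
$$\|P_\Delta f(z)\|_b\le\delta\|\bar x-z\|_b+\Omega,\qquad\|P_\Delta g(z)\|_b\le\delta\|\bar x-z\|_b+\Omega',\tag{7.3}$$
where
$$\Omega=2\|\tau\|_b/\eta+3\|\nu\|_b,\qquad\Omega'=\delta\|\tau\|_b/\eta+3\|\nu\|_b .$$
Note that $\delta\Omega\le2\Omega'$.

Let $E_n=\|\bar x-x^{(n)}\|_b$. It suffices to prove
$$E_{n+1}\le\rho E_n+C\Omega,\qquad\|d^{(n+1)}\|_b\le C(\delta E_n+\Omega'),\tag{7.4}$$
where $\rho\ge\delta$ is increasing in $\delta$ and is less than $1$ at $\delta=\delta_0$. Indeed, the first inequality gives $E_n\le\rho^n\|x\|_b+C\Omega$. Substituting this in the second proves Theorem 7.4.

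### 7.3 Proving Theorem 7.4 for IHTL

Let $T$ be the set selected in forming $x^{(n+1)}$. Apply Lemma 7.2 in each level to $\bar x+f(x^{(n)})$. The pair $(S\cup T,x^{(n)})$ is admissible, so
$$E_{n+1}\le\phi\,\|P_{S\cup T}f(x^{(n)})\|_b\le\phi\delta E_n+\phi\Omega .$$
Since $\delta_0<1/\sqrt2$, we can choose $\eta$ with $\phi\delta_0<1$. This proves the first part of (7.4), with $\rho=\phi\delta$.

Next write $g=g(x^{(n)})$, so that $x-x^{(n+1)}=P_{T^c}x-P_Tg$. Lemma 7.3 gives
$$\|P_k(x-x^{(n+1)})\|_q\le\sigma_{2s_k}(P_kx)_q+3\|P_kP_{R\cup T}g\|_q .$$
For $1\le q\le2$, a vector $z$ with at most $4s_k$ nonzero entries satisfies
$$\|z\|_q\le2s_k^{1/q-1/2}\|z\|_2.\tag{7.5}$$
Thus $d^{(n+1)}\le6[P_{R\cup T}g]$. The pair $(R\cup T,x^{(n)})$ is admissible because $S\subseteq R$. Now (7.3) gives the second part of (7.4). ∎

### 7.4 Proving Theorem 7.4 for CoSaMPL

Write $z=x^{(n)}$, $Z=\operatorname{supp}(z)$ and $Q=L_{4\mathbf s}(A^*(y-Az))$, so that $U=Z\cup Q\in D_{6\mathbf s}$. A subscript $k$ on a set denotes its intersection with $I_k$. By (7.2), outside $Z$ the vector $A^*(y-Az)$ equals $x+g(z)=\bar x+f(z)$.

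*Identification.* Suppose that $W=S_k\setminus U$ is nonempty. Then $|Q_k|=4s_k$, and $Q'=Q_k\setminus(S\cup Z)$ has at least $2s_k-|S_k|+|W|$ elements. Therefore
$$\frac{|W|}{|Q'|}\le\frac{|W|}{2s_k-|S_k|+|W|}\le\frac{|S_k|}{2s_k}\le\lambda .$$
The choice of $Q$ gives $\|P_W(\bar x+f(z))\|_2\le\sqrt\lambda\|P_{Q'}f(z)\|_2$. By the triangle and Cauchy–Schwarz inequalities,
$$\|P_W\bar x\|_2\le\sqrt{1+\lambda}\,\|P_{W\cup Q'}f(z)\|_2 .$$
The pair $(S\cup Q,z)$ is admissible, so combining the levels yields
$$X:=\|P_{U^c}\bar x\|_b\le\sqrt{1+\lambda}\,(\delta E_n+\Omega).\tag{7.6}$$

*Least squares.* The normal equations and (7.2) give
$$u=P_U(x+g(u))=P_U(\bar x+f(u)).\tag{7.7}$$
Put $Y=\|P_Uf(u)\|_b$, so that $\|\bar x-u\|_b^2=X^2+Y^2$. The pair $(U,u)$ is admissible, and hence $Y\le\delta\sqrt{X^2+Y^2}+\Omega$. The map $Y\mapsto\delta\sqrt{X^2+Y^2}$ is $\delta$-Lipschitz and has the fixed point $\delta X/\sqrt{1-\delta^2}$. It follows that
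$$Y\le\frac{\delta X}{\sqrt{1-\delta^2}}+\frac\Omega{1-\delta}.\tag{7.8}$$

*Pruning.* We may take $T=L_{2\mathbf s}(u)$ inside $U$, since this affects only the choice among zero entries. Lemma 7.2, applied on each $U_k$, gives $E_{n+1}^2\le X^2+\phi^2Y^2$. Together with (7.6) and (7.8), this proves the first part of (7.4) with
$$\rho^2=(1+\lambda)\,\delta^2\Big(1+\frac{\phi^2\delta^2}{1-\delta^2}\Big).$$
As $\eta\to0$, the right side tends to $\frac32\delta^2(1+\delta^2)/(1-\delta^2)$. This limit is less than $1$ exactly when $\delta^2<1/3$. We can therefore choose $\eta$ so that $\rho<1$ at $\delta=\delta_0$.

*Excess error.* If $R_k\not\subseteq U$, then $|Q_k|=4s_k$ and
$$|Q_k\setminus(R\cup Z)|\ge2s_k-|R_k\cap U|\ge|R_k\setminus U| .$$
Replace the indices of $R_k\setminus U$ by equally many indices of $Q_k\setminus(R\cup Z)$. Doing this in all levels produces a set $R'\subseteq U$.

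Lemma 7.3 applies to $(R_k,R'_k)$ with perturbation $g(z)$, by the choice of $Q$. It applies to $(R'_k,T_k)$ with perturbation $g(u)$, by (7.7). Since $x-x^{(n+1)}=P_{T^c}x-P_Tg(u)$, these two applications and (7.5) give
$$d^{(n+1)}\le4\,[P_{R\cup R'}g(z)]+6\,[P_{R'\cup T}g(u)] .$$
The pairs $(R\cup R',z)$ and $(R'\cup T,u)$ are admissible. Also $\|\bar x-u\|_b\le X+Y\le C(E_n+\Omega)$. The second part of (7.4) follows from (7.3). ∎

### 7.5 Proving Theorems 5.1 and 5.2 on global and local errors

*Proof of Theorem 5.1.* Apply Theorem 7.4 with $b=(1,\dots,1)$ and use $\|\nu\|_2\le\sqrt2\|e\|_2$. This bounds $\|d^{(n)}\|_2$. The first inequality of (5.3) follows from (5.2) with $q=1$, since
$$\sum_kw^{(k)}\sqrt{s_k}\,d_k^{(n)}\le\sqrt\zeta\,\|d^{(n)}\|_2 .$$
The second follows from (5.2) with $q=2$ and the triangle inequality in $\mathbb R^r$. ∎

*Proof of Theorem 5.2.* Extend $\psi$ evenly to $\mathbb Z$, with $\psi(0)=0$.

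*Step 1: the kernel.* Fix $\kappa\in(0,1)$ with $(1+3\kappa)\delta_0<\delta_*$. Choose an integer $h\ge1$ such that $\psi'=\psi\mathbf 1_{\{|i|>h\}}$ satisfies $\|\psi'\|_1\le\kappa/2$. Then choose $\mu>0$ with $\|\psi\|_1(\mathrm e^{\mu h}-1)\le\kappa$. Let $\chi(i)=\mathrm e^{-\mu|i|}$ and
$$\omega_0=\chi+\kappa^{-1}\psi'*\chi+\kappa^{-2}\psi'*\psi'*\chi+\cdots .$$
The series converges in $\ell^1(\mathbb Z)$. Its sum is even and positive, $\omega_0(0)\ge1$, and
$$\psi'*\omega_0\le\kappa\,\omega_0,\qquad\omega_0(i)\le\mathrm e^{\mu|i-j|}\omega_0(j).\tag{7.9}$$
Both properties in (7.9) are preserved by translation and by convolution with a nonnegative sequence.

If $\psi$ decays exponentially, then $\sum_i\psi'(i)\mathrm e^{\gamma|i|}<\kappa$ for some $\gamma\in(0,\mu)$. The $\ell^1$ norm with weight $\mathrm e^{\gamma|i|}$ is submultiplicative under convolution, so the series converges in that norm. Thus $\omega_0$ also decays exponentially.

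*Step 2: the weights.* Let $\rho$ be the rate in Theorem 7.4 for the parameters $(1+3\kappa)\delta$ and $(1+3\kappa)\delta_0$. Fix $x$, $e$, $n$ and a level $k_0$. Set
$$a=\delta\tau+\nu+\rho^n[x],$$
extended by zero to $\mathbb Z$. If $a=0$, Theorem 7.4 with unit weights gives $d^{(n)}=0$. Otherwise define
$$u=\omega_0*a,\qquad v=\omega_0(\,\cdot-k_0),\qquad b_k=\sqrt{v_k/u_k}.$$
The positive sequences $u$ and $v$ satisfy (7.9). Moreover $u\ge a$ and $v_{k_0}\ge1$.

*Step 3: checking (7.1).* Let $\Gamma=\sum_kb_kP_k$, and let $G=P_\Delta BP_\Delta$ with $\Delta\in D_{t\mathbf s}$. The $(k,l)$ block of $\Gamma G\Gamma^{-1}-G$ has norm at most $\delta\psi(k-l)|b_k/b_l-1|$. For $|k-l|\le h$, the ratio $b_k/b_l$ lies in $[\mathrm e^{-\mu h},\mathrm e^{\mu h}]$. Hence, for all $k$ and $l$,
$$\psi(k-l)\Big|\frac{b_k}{b_l}-1\Big|\le(\mathrm e^{\mu h}-1)\psi(k-l)+\psi'(k-l)+\psi'(k-l)\frac{b_k}{b_l}.$$
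By Young's inequality, the first two terms define matrices of norm at most $\kappa$ and $\kappa/2$. For the third, let $p,p'\in[0,\infty)^r$. The Cauchy–Schwarz inequality and (7.9) give
$$\begin{aligned}\sum_{k,l}\psi'(k-l)\sqrt{\frac{u_l}{u_k}}\,p_k\,\sqrt{\frac{v_k}{v_l}}\,p'_l&\le\Big(\sum_kp_k^2\frac{(\psi'*u)_k}{u_k}\Big)^{1/2}\Big(\sum_l(p'_l)^2\frac{(\psi'*v)_l}{v_l}\Big)^{1/2}\\&\le\kappa\|p\|_2\|p'\|_2 .\end{aligned}$$
The norm of a block matrix is at most the norm of the matrix of its block norms. Therefore $\|\Gamma G\Gamma^{-1}\|\le(1+3\kappa)\delta$. This is (7.1) with $(1+3\kappa)\delta$ in place of $\delta$.

*Step 4: conclusion.* Theorem 7.4 gives $\|d^{(n)}\|_b\le C\|a\|_b$. Consequently,
$$\frac{(d^{(n)}_{k_0})^2}{u_{k_0}}\le\|d^{(n)}\|_b^2\le C^2\sum_l\frac{v_l}{u_l}a_l^2\le C^2\sum_lv_la_l=C^2u_{k_0}.$$
This proves (5.5) with $\omega=C\omega_0$.

For the balanced weights, $w^{(k)}\sqrt{s_k}=\sqrt s$. Summing (5.2) and (5.5) gives
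$$\|x-x^{(n)}\|_{1,w}\le\sigma_{2\mathbf s}(x)_{1,w}+\|\omega\|_1\sqrt s\,\big(\delta\|\tau\|_1+\sqrt r\,\|\nu\|_2+\sqrt r\,\rho^n\|x\|_2\big).$$
Since $\sqrt s\,\|\tau\|_1=\sigma_{\mathbf s}(x)_{1,w}$ and $\zeta=rs$, this yields (5.6). ∎

### 7.6 Proving Theorem 5.3 and Proposition 5.4 on optimality

We use the following consequence of the Gaussian singular value bounds [13, Theorem 9.26] and a union bound.

**(G)** Fix $\mathcal N$ subspaces of $\mathbb R^N$ of dimension at most $p$, and let $m>p+\log\mathcal N$. Let $\Phi\in\mathbb R^{m\times N}$ have independent centered Gaussian entries of variance $1/m$. With probability at least $1-2\mathrm e^{-p}$,
$$\big|\|\Phi z\|_2^2-\|z\|_2^2\big|\lesssim\sqrt{(p+\log\mathcal N)/m}\;\|z\|_2^2$$
on all these subspaces, and hence on their complexifications.

*Proof of Theorem 5.3.* By scaling, assume $\|a\|_2=1$. Let $h=\lceil32/\delta\rceil\le33/\delta$. Choose disjoint sets $F_k,G_k\subseteq I_k$ of sizes $s_k$ and $hs_k$. For $c\in[0,\infty)^r$ with $\|c\|_2\le1$, define
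$$x=\frac1h\sum_k\frac{a_k\mathbf 1_{F_k\cup G_k}+c_k\mathbf 1_{F_k}}{\sqrt{s_k}} .$$
The set $F_k$ indexes $s_k$ largest entries in level $k$. Therefore $\tau(x)=a$, and
$$\|x\|_2^2\ge\frac1h,\qquad\|x\|_{1,w}\ge\sigma_{\mathbf s}(x)_{1,w}+\frac1h\sum_kw^{(k)}\sqrt{s_k}\,c_k.\tag{7.10}$$
For $\Delta\in D_{8\mathbf s}$ we have
$$[P_\Delta x]\le(\sqrt8\,a+c)/h,\qquad\|P_\Delta x\|_2\le4/h.\tag{7.11}$$

Let $A_0=I-xx^*/\|x\|_2^2$. Then $I-A_0^*A_0=xx^*/\|x\|_2^2$, so $\delta_{8\mathbf s}(A_0)\le16/h\le\delta/2$. Whenever $Ax=0$, a decoder returns the same vector for $x$ and $-x$. In any given norm, its error on one of them is then at least the norm of $x$.

For (i), take $c_k=w^{(k)}\sqrt{s_k/\zeta}$. Apply (G) to the subspaces $A_0P_\Delta\mathbb R^N$ with $\Delta$ maximal in $D_{8\mathbf s}$. They have dimension at most $8s$, and their number is at most $\prod_k\binom{|I_k|}{8s_k}$. We obtain a matrix $\Phi$ with the stated number of rows that distorts squared norms on these subspaces by at most $\delta/2$. Then $A=\Phi A_0$ satisfies $\delta_{8\mathbf s}\le\delta$ and $Ax=0$. Both lower bounds follow from (7.10).

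For (ii), take $A=A_0$, $a=(1,0,\dots,0)$ and $c_k=\frac12\min\{\psi(k),1/k\}$. For $k>l$, (7.10) and (7.11) give
$$\theta_{lk}=\theta_{kl}\le h\cdot\frac{c_k}h\cdot\frac4h\le\delta\psi(k)\le\delta\psi(k-l).$$
The lower bound again follows from (7.10).

Finally, suppose that $\psi$ is not summable. Cauchy condensation gives $\sum_i2^i\psi(2^i)=\infty$, and so $\sum_i\min\{2^i\psi(2^i),1\}=\infty$. A second use of condensation shows that $\sum_k\min\{\psi(k),1/k\}=\infty$. ∎

*Proof of Proposition 5.4.* Let $u$ and $v$ be the normalized indicator vectors of disjoint subsets of $I_1$ of sizes $s_1$ and $2s_1$. Let $f$ be a coordinate vector in $I_2$. Since $\delta>1/\sqrt2$, we can choose $\beta$ with $\sqrt2(1-\delta^2)<\beta<\delta$. Put
$$\gamma=\sqrt{\delta^2-\beta^2},\qquad z=\gamma f-\beta v,\qquad B=uz^*+zu^* .$$
Then $\|B\|=\delta$. Take $A=(I-B)^{1/2}$ and $x=u+f/\gamma$.

We have $Bx=u+z$. The vector $\hat x=x-Bx=(1/\gamma-\gamma)f+\beta v$ is $2\mathbf s$-sparse, so $x^{(1)}=\hat x$. The next vector to be thresholded is
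$$x-B(u+z)=\hat x+(1-\delta^2)u .$$
Since $(1-\delta^2)/\sqrt{s_1}<\beta/\sqrt{2s_1}$, thresholding returns $\hat x$. Hence $x^{(n)}=\hat x\ne x$ for all $n\ge1$. ∎

### 7.7 Proving Theorems 6.1 and 6.2 on random measurements

*Proof of Theorem 6.1.* By (G), with probability at least $1-2\mathrm e^{-8s}$ the ordinary restricted isometry constant satisfies
$$\delta_{8s}\le\delta:=C_1\sqrt{s\log(\mathrm eN/s)/m},$$
where $C_1$ is absolute. For large $C_0$ we have $\delta\le1/2$. Since $\delta_{8\mathbf s}\le\delta_{8s}$, the upper bound follows from (5.7) with unit weights.

For the lower bound, let $h\ge3$ be an absolute integer to be chosen, and take $C_0\ge h$. Let $x$ be the normalized indicator vector of $hs/r$ coordinates of $I_1$. Then $x$ is $s$-sparse and $\sigma_{\mathbf s}(x)_1\le\|x\|_1=\sqrt{hs/r}$. Every iterate misses at least a fraction $1-2/h$ of the support of $x$, so $\Lambda(A)\ge1/3$.

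Let $\mathcal S(z)$ be the sum, over the levels $k\ge2$, of the $s/r$ largest moduli of $z$ in level $k$. This is a seminorm, and
$$\mathcal S(Bz)\le\delta\sqrt s\,\|z\|_2\qquad\text{for every }7s\text{-sparse }z.\tag{7.12}$$

Outside $I_1$, the entries of $Bx=x-A^*Ax$ equal $\|Ax\|_2/\sqrt m$ times independent standard Gaussian variables. This is seen by conditioning on the columns in $I_1$. In each level $k\ge2$, form $s/r$ disjoint groups of $\lfloor N/s\rfloor$ coordinates. There are at least $s/2$ groups in total.

In each group, the largest of the Gaussian variables exceeds $c\sqrt{\log(\mathrm eN/s)}$ in modulus with probability at least $1/2$, for an absolute $c>0$. By Hoeffding's inequality, this happens in at least a quarter of the groups, except with probability $\mathrm e^{-s/16}$. Since $\|Ax\|_2^2\ge1/2$, we obtain
$$\mathcal S(Bx)\ge c_1\delta\sqrt s\tag{7.13}$$
with an absolute $c_1>0$.

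Put $\kappa=2(\sqrt{6/h}+\delta)$. For IHTL,
$$\|x^{(n+1)}\|_2\le\sqrt{2/h}+\delta(1+\|x^{(n)}\|_2),$$
so all iterates have norm at most $\kappa$. Since $x$ vanishes outside $I_1$, we also have $\mathcal S(x^{(n+1)})=\mathcal S(B(x-x^{(n)}))$.

For CoSaMPL, (7.7) gives $\|u\|_2\le\sqrt{6/h}+\delta(1+\|u\|_2)$. Thus $u$ and all iterates have norm at most $\kappa$. In each level $k\ge2$, the set $U$ contains the support of $x^{(n)}$ and at least $2s_k$ largest entries of $B(x-x^{(n)})$ outside that support. It therefore contains $s_k$ largest entries of that vector. By (7.7) and (7.12),
$$\mathcal S(x^{(n+1)})=\mathcal S(P_UB(x-u))\ge\mathcal S(B(x-x^{(n)}))-2\kappa\delta\sqrt s .$$

For both algorithms, (7.12) and (7.13) now give
$$\|x-x^{(n+1)}\|_1\ge\mathcal S(x^{(n+1)})\ge(c_1-3\kappa)\,\delta\sqrt s .$$
Choose $h$, and then $C_0$, so large that $3\kappa\le c_1/2$. It follows that $\Lambda(A)\ge c_1\delta\sqrt r/(2\sqrt h)$. ∎

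For the last proof we use the following case of [8, Theorem 1.1].

**(B)** There are absolute constants $\eta_0,C_2,C_3>0$ with the following property. Let $Y_1,\dots,Y_m$ be independent copies of a random vector $Y\in\mathbb C^N$ with $\|Y\|_\infty\le1$. Let $\mathcal T\subseteq\{f:\|f\|_1\le\sqrt p\}$ and $0<\eta<\eta_0$, and suppose that $m\ge C_2\eta^{-2}p\log(\mathrm eN)\log^2(p/\eta)$. Then, with probability at least $1-2\exp(-\eta^2m/p)$,
$$\sup_{f\in\mathcal T}\Big|\frac1m\sum_i|\langle f,Y_i\rangle|^2-\mathbb E|\langle f,Y\rangle|^2\Big|\le C_3\eta\Big(1+\sup_{f\in\mathcal T}\mathbb E|\langle f,Y\rangle|^2\Big).$$

*Proof of Theorem 6.2.* Write $B=\sum_jB_j$ with $B_j=\Psi^*P_{J_j}\Psi-A_j^*A_j$. A fully sampled band has $B_j=0$. Fix a subsampled band $j$, and put
$$c_{jk}=K2^{-\alpha|j-k|/2},\qquad\Gamma=\sum_kK2^{-\alpha|j-k|}P_k .$$
Let $\mathcal V$ be the union over $k$ of the $8s_k$-sparse vectors supported in $I_k$ with Euclidean norm at most $1/c_{jk}$.

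Let $Y=\sqrt{|J_j|}\,\Gamma^{-1}\Psi^*\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector and $i$ is uniform in $J_j$. By (6.1), $\|Y\|_\infty\le1$. For $z\in\mathcal V+\mathcal V$,
$$\|\Gamma z\|_1\le\sqrt{32S_j},\qquad\mathbb E|\langle\Gamma z,Y\rangle|^2=\|P_{J_j}\Psi z\|_2^2\le4 .$$
The corresponding empirical mean is $\|A_jz\|_2^2$.

Apply (B) with $\mathcal T=\Gamma(\mathcal V+\mathcal V)$, $p=\lceil32S_j\rceil$ and $\eta=c\delta$, where $c>0$ will depend only on $K$ and $\alpha$. Under the sampling condition, with probability at least $1-\varepsilon/r$,
$$|\langle B_jz,z\rangle|\le5C_3c\delta\qquad\text{for all }z\in\mathcal V+\mathcal V .$$
The set $\mathcal V$ is invariant under multiplication by unimodular scalars. Polarization therefore gives $|\langle B_jz,z'\rangle|\le5C_3c\delta$ for all $z,z'\in\mathcal V$.

Take a union bound over the bands. With probability at least $1-\varepsilon$, the interaction constants of order $8\mathbf s$, including the diagonal ones, satisfy
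$$\theta_{kl}\le5C_3c\delta\sum_jc_{jk}c_{jl}\le5C_3c\delta K^2Z\,2^{-\alpha|k-l|/4},\qquad Z=\sum_{i\in\mathbb Z}2^{-\alpha|i|/4}.$$
Choose $c\le\eta_0$ with $5C_3cK^2Z^2\le1$. The symmetric matrix $(\theta_{kl})$ then has row sums at most $\delta$, so $\delta_{8\mathbf s}\le\delta$. Condition (5.4) holds with $\psi(i)=2^{-\alpha i/4}$. Theorem 5.2 with $\delta_0=1/2$ completes the proof. ∎

## 8. Open problems

We do not claim that the threshold $1/\sqrt3$ for CoSaMPL is optimal. It would be useful to know the largest threshold under which the local guarantee (5.5) holds for this algorithm.

Theorem 6.2 is finite-dimensional and does not identify the best decay exponent $\gamma$. A version for continuous Fourier samples and smoother wavelets, with a sharp exponent, could give simultaneous error bounds in a range of Besov norms.

Finally, our proofs use the ability of both algorithms to discard wrongly selected indices. They do not cover the levels version of orthogonal matching pursuit proposed in [1].
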